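# THE PRICE OF ACCURACY IN RING LOADING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ring loading problem, each traffic demand on an $n$-node cycle is sent whole along one of its two routes, and the largest link load is to be minimized. We ask how much time it takes to come within a factor $1+\varepsilon$ of the optimum. The approximation scheme known since 1997 takes time $n^{O(1/\varepsilon)}$.

We give a deterministic scheme whose running time is
$$2^{O(\varepsilon^{-1/2}\log^6(1/\varepsilon))}$$
times a fixed polynomial in the length of the input. Assuming the Exponential Time Hypothesis, the power $1/2$ cannot be lowered. We also prove that the exact problem is W[1]-hard when the largest demand is taken as the parameter.

**Key words.** ring loading, approximation scheme, Exponential Time Hypothesis, parameterized complexity

**AMS subject classifications.** 90B10, 68W25, 68Q17

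## 1. Introduction.

A bidirectional optical ring is built with the same capacity on every link, so its cost is set by its busiest link. The planner decides, for each pair of offices, which way around the ring their traffic will travel. Finding the best decisions is NP-hard, and some accuracy must be given up in exchange for time.

Schrijver, Seymour, and Winkler [13] wanted a fast method that usually comes within a few percent of the optimum, preferably with proofs of both speed and accuracy. Their algorithm exceeds the optimum by at most $3/2$ times the largest demand. This settles the matter when all demands are small compared with the load. In general, a prescribed relative error $\varepsilon$ calls for an approximation scheme, and one would like to know how its running time must grow as $\varepsilon$ shrinks.

We show that a factor exponential in $\sqrt{1/\varepsilon}$, up to logarithms in the exponent, is enough, and that the degree of the polynomial in the ring size need not grow at all. Under the Exponential Time Hypothesis this rate is the right one.

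## 2. Notation and terminology.

We use the formulation of [13].

RING LOADING

INSTANCE: A cycle with $n$ nodes and a nonnegative integer demand for each pair of nodes.

QUESTION: Choose one of the two routes for each demand so as to minimize the largest load of a link.

The *load* of a link is the total demand routed through it, and the largest load is the *ringload*. We write $L^{\rm opt}$ for the least possible ringload and $D$ for the largest demand.

Inside our algorithm we allow rational demands and several demands between the same nodes. Demands whose routes have been fixed are recorded as a *background load* $b_e$ on each link $e$. Our lower bounds use only the formulation displayed above.

A *cut* is a pair of links $\{e,f\}$. A demand *crosses* it if each of its routes uses exactly one of the two links. Any other demand has one route through both links and one through neither. Let $D_{e,f}$ be the total demand crossing the cut. We allow $e=f$, with $D_{e,e}=0$. A *split routing* may divide a demand between its routes.

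Three known results will be used. All have polynomial algorithms.

* **Cut condition** ([11]; [13, Proposition 4.2]). A split routing with load at most $C_e$ on each link $e$ exists if and only if $D_{e,f}\le C_e+C_f$ for all $e,f$.
* **Unsplitting** ([13, sections 4 and 5]; see also [14]). A split routing can be changed into an unsplit one so that no load rises by more than $3/2$ times the largest demand.
* **Rounding** (Beck and Fiala [2]). Given a family of sets of variables, with each variable in at most $t$ sets, any rational values of the variables can be rounded up or down to integers so that the sum over each set changes by at most $2t$.

## 3. Time and accuracy.

Cosares and Saniee [4] introduced the problem and gave a 2-approximation. The additive error $\frac32D$ of [13] has been lowered to $\frac{19}{14}D$ by Skutella [14], to $\frac{13}{10}D$ by Däubel [5], and to $\frac54D$ by Unda [15]. These bounds give no approximation scheme by themselves, since $D$ may be comparable to $L^{\rm opt}$.

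The closest earlier work is that of Khanna [10]. He enumerates routes for the demands larger than about $\varepsilon L^{\rm opt}$ and applies unsplitting to the rest, obtaining a scheme with running time $n^{O(1/\varepsilon)}$. Our main result removes $n$ from the base and, apart from logarithms, takes the square root of the exponent.

THEOREM 3.1. *For $0<\varepsilon\le 1/2$, a routing with ringload at most $(1+\varepsilon)L^{\rm opt}$ can be found deterministically in time $2^{O(\varepsilon^{-1/2}\log^6(1/\varepsilon))}\,|\mathcal I|^{O(1)}$, where $|\mathcal I|$ is the length of the input.*

The Exponential Time Hypothesis (ETH) asserts that for some $\gamma>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\gamma N})$.

THEOREM 3.2. *Assume ETH, and let $0<\delta<1/2$. No approximation scheme for* RING LOADING *runs in time $|\mathcal I|^{O(\varepsilon^{-1/2+\delta})}$. In particular, none runs in time $2^{O(\varepsilon^{-1/2+\delta})}|\mathcal I|^{O(1)}$. Moreover, no exact algorithm runs in time $|\mathcal I|^{O(D^{1-\delta})}$.*

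For comparison, the corresponding power of $1/\varepsilon$ for balancing loads on identical machines is 1 under ETH [3, 7].

The authors of [13] also asked how the difficulty of the exact problem depends on $D$, and offered CLIQUE as one possible model. The parameterized hardness of CLIQUE does carry over.

THEOREM 3.3. RING LOADING *is W[1]-hard with parameter $D$. Thus, unless* FPT = W[1], *it cannot be solved in time $f(D)\,n^{O(1)}$ for any computable $f$.*

The idea of the algorithm is as follows. We divide the problem recursively. At each division the demands to be decided have natural default routes, and an optimal routing departs from these in two opposite ways. If there are few departures, we list them. If there are many of each kind, we cancel some of one kind against some of the other with very little net error. The cancellation frees enough capacity to replace the remaining departures by a rounded solution of a linear program.

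Recursion with approximate load profiles comes from work of Bansal, Chakrabarti, Epstein, and Schieber on paths [1]. The iterated rounding in Lemma 5.2 is in the manner of Karmarkar and Karp [9]. The new ingredient is the use of cancellation to pay for the rounding errors, which would otherwise be far too large.

Sections 4–7 prove Theorem 3.1. Sections 8 and 9 prove the lower bounds and depend only on section 4.

## 4. Two orders.

Suppose that all the demands not yet routed cross one cut. Call them *items*, and let $I$ be the set of these $m$ items. Item $i$ has *size* $d_i$, and $d(S)$ denotes the total size of a set $S$.

The cut divides the ring into two arcs. Number the ends of the items clockwise along each arc, breaking ties arbitrarily, so that item $i$ has position $a_i$ on the first arc and $b_i$ on the second. A routing is given by the set $S$ of items that travel clockwise from the first arc to the second. Put
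$$A_S(g)=d(\{i\in S:a_i\le g\}),\qquad B_S(h)=d(\{i\in S:b_i\le h\}).$$
On a link lying after $g$ ends in the first arc, or after $h$ ends in the second, the items place the respective loads
$$2A_S(g)-d(S)+d(\{i:a_i>g\}),\qquad d(S)-2B_S(h)+d(\{i:b_i\le h\}).\tag{4.1}$$
The two links of the cut are the cases $g=0$ and $g=m$. Once $d(S)$ is prescribed, therefore, bounding the loads amounts to the following problem.

TWO ORDERS

INSTANCE: Items as above, a number $W$, and bounds $U(g),V(h)$ for $0\le g,h\le m$.

QUESTION: Is there a set $S$ with $d(S)=W$, $A_S(g)\le U(g)$ for all $g$, and $B_S(h)\ge V(h)$ for all $h$?

Where no bound is specified we take $U(g)=d(I)$ and $V(h)=0$.

For the lower bounds we must travel in the opposite direction. We level the capacities with short demands, as in [13, section 7].

PROPOSITION 4.1. *Consider an instance of* TWO ORDERS *with positive integer sizes, in which $U,V,W$ are integers of absolute value at most $2d(I)$. In time polynomial in $d(I)$ one can construct an instance of* RING LOADING *with $D\le\max_i d_i$, and an integer $T=O(d(I))$, such that the given instance is solvable if and only if $L^{\rm opt}\le T$.*

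*Proof.* The conditions at positions $0$ and $m$ involve only $W$ and can be checked directly, so assume that they hold. Form a ring on the $2m$ ends of the items. Give the two links of the cut capacities $d(I)-W$ and $W$. Give every other link the capacity obtained by substituting $U,V,W$ for $A_S,B_S,d(S)$ in (4.1). The routings that respect these capacities $C_e$ are exactly the solutions.

Let $T=\max_e C_e$. Replace each link $e$ by two consecutive paths, each with $2(T-C_e)+1$ links. On each path, add $T-C_e$ unit demands by pairing its interior nodes symmetrically about its middle link. A solution, together with the short routes for these new demands, has ringload at most $T$.

Conversely, take a routing with ringload at most $T$, and consider the two middle links that came from $e$. Each of the $2(T-C_e)$ unit demands added for $e$ uses one of them, whichever way it goes. Each item uses both or neither. The items routed through $e$ therefore have total size at most $C_e$. □

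## 5. Compression.

In this section and the next, $q\ge2$ is an integer and $\ell=\lceil\log_2q\rceil$. We assume that
$$\text{all sizes are multiples of }q^{-2}\text{ in }[1,q],\qquad d(I)\le2q^2.\tag{5.1}$$
In particular there are at most $2q^2$ items. An item has *scale* $s$, a power of 2, if its size lies in $[s,2s)$. There are at most $\ell+1$ scales.

We begin with a familiar pigeonhole argument.

LEMMA 5.1. *Two lists, each of $q$ numbers in $[1,\sigma]$ with $\sigma\le q$, have nonempty sublists whose sums differ by less than $\sigma/q$.*

*Proof.* Suppose the sum of the first list is at most that of the second. For each of its $q+1$ partial sums, including 0, take the least partial sum of the second list that is at least as large. The excesses lie in $[0,\sigma)$, so two of them differ by less than $\sigma/q$. Subtracting gives a nonempty sublist of the first list and a sublist of the second whose sums differ by less than $\sigma/q$. Since $\sigma/q\le1$, the second sublist is nonempty too. □

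Next we approximate all subsets of one scale by a short list. The error in the total is much smaller than the errors in the partial sums.

LEMMA 5.2. *There is an absolute integer constant $c\ge1$ with the following property. Let $X$ be a set of items of scale $s$, equipped with two linear orders, and let $p$ be a positive integer. In time $q^{O(p)}$ one can compute a list $\mathcal N(X)$ of subsets of $X$ such that for every $T\subseteq X$, some $T'\in\mathcal N(X)$ satisfies*
$$|d(T')-d(T)|\le cs/p$$
*and, for every initial segment $J$ of either order,*
$$|d(T'\cap J)-d(T\cap J)|\le cs\,(|T|/p+\ell).$$

*Proof.* Divide $[s,2s)$ into $p$ equal intervals, and divide $X$ into *classes* accordingly. Given $T$, choose in each order $p$ nested initial segments, ending with $X$, each of which adds at most $|T|/p+1$ members of $T$. The *signature* of $T$ records these segments, the total size of $T$ in each of them, and the number of members of $T$ in each class. By (5.1) there are $q^{O(p)}$ possible signatures.

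For each signature, use linear programming to find a vector $x\in[0,1]^X$ with the recorded sizes and numbers, if there is one. For the signature of $T$ there is one, and it has total size $\sum d_ix_i=d(T)$. By monotonicity, its size in any initial segment is within $2s(|T|/p+1)$ of that of $T$.

We round $x$ in stages, always preserving the sum of the coordinates in each class, which is an integer. Suppose $f$ coordinates are fractional, and freeze the others. In each order, divide the fractional coordinates into $\lceil f/8\rceil$ consecutive runs of at most eight. Move to a vertex of the polytope defined by $0\le x\le1$, the class sums, and the present value of $\sum d_ix_i$ on every run. The total size is unchanged. The size in an initial segment changes by at most $16s$, since the segment divides at most one run of its order.

Let $f'$ coordinates be fractional at this vertex. Then $f'$ is at most the number of equations involving them. A class with a fractional coordinate has at least two, so
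$$f'\le2\lceil f/8\rceil+f'/2,$$
and hence $f'\le f/2+4$. After $O(\ell)$ stages at most eight fractional coordinates remain.

Round these arbitrarily, subject to the class sums. This changes the size in an initial segment by at most $16s$. It changes the total by at most $8s/p$, because sizes within a class differ by at most $s/p$. Put the resulting set in $\mathcal N(X)$. □

From now on $p=64cq$. Let $X$ be a set of items of arbitrary scales, with two linear orders. Its *catalog* $\mathcal C(X)$ consists of the sets obtained by choosing, for each scale, both of the following and taking the union of all the choices:

1. at most $p\ell$ items of that scale;
2. either nothing or a member of $\mathcal N(X')$, where $X'$ is what remains of that scale after an initial segment of each order is deleted.

The catalog can be listed in time $2^{O(q\ell^3)}$.

For $P,P'\subseteq X$, write $P'\preceq P$ if $d(P'\cap J)\le d(P\cap J)$ for every initial segment $J$ of either order. The next proposition is the heart of the algorithm.

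PROPOSITION 5.3. *Let $X$ and $\widetilde X$ be disjoint sets of items, each with two linear orders. Let $P\subseteq X$ and $Q\subseteq\widetilde X$ have cardinalities differing by at most one, and put $w=d(P)+d(Q)$. Then there are $P'\in\mathcal C(X)$ and $Q'\in\mathcal C(\widetilde X)$ with $P'\preceq P$, $Q'\preceq Q$, and*
$$\bigl|(d(P)-d(P'))-(d(Q)-d(Q'))\bigr|\le 2w/q^2.$$

*Proof.* A *layer* is the set of all members of $P$ of one scale, or all members of $Q$ of one scale. It is *heavy* if it has more than $p\ell$ members. If no layer is heavy, take $P'=P$ and $Q'=Q$. Otherwise $k=\min(|P|,|Q|)$ is positive.

A heavy layer $T$ has two *heads*: its first $2q$ members in one order, and its first $2q$ members in the other. Put $r_T=\lceil|T|/(32q)\rceil$. Since $64q<|T|\le2q^2$,
$$r_T\le |T|/(16q)\le q.$$

*Cancellation.* We delete items until each head of each heavy layer $T$ has lost at least $r_T$ members. Suppose that a head of $T$ has lost fewer, and say $T\subseteq P$; the other case is symmetric. Apply Lemma 5.1 to $q$ surviving members of this head and the $q$ smallest surviving members of $Q$. Delete the two sublists obtained.

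At most $2r_T\le|T|/(8q)$ such moves are made on behalf of $T$. The total number of moves is thus at most $(2k+1)/(8q)\le k/(2q)$. Each move deletes at most $q$ items from either side. So the $q$ smallest survivors of $Q$ always exist, and are among its $k/2$ smallest original members. Each of them has size at most $2w/k$.

If $T$ has scale $s_T$, the sizes deleted from the two sides in one of its moves therefore differ by at most $(2s_T+2w/k)/q$. Over all moves they differ by at most
$$\sum_{T\text{ heavy}}\frac{|T|}{8q^2}\Bigl(2s_T+\frac{2w}k\Bigr)\le\frac{2w+2w(2k+1)/k}{8q^2}\le\frac w{q^2}.\tag{5.2}$$

*Replacement.* Let $T\subseteq P$ be a heavy layer; the layers of $Q$ are treated in the same way. Let $X'$ consist of the items of $X$ of scale $s_T$ that come after the first head in the first order and after the second head in the second order. Then $T\cap X'$ is $T$ without its heads. Replace the survivors in $T\cap X'$ by the member of $\mathcal N(X')$ supplied by Lemma 5.2. Doing this for all heavy layers gives $P'$ and $Q'$. They belong to the catalogs, since two heads contain at most $4q\le p\ell$ items.

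As $|T|>p\ell$, the replacement changes the size in an initial segment by at most
$$cs_T(|T|/p+\ell)\le s_T|T|/(32q)\le s_Tr_T.$$
An initial segment is affected only if it meets $X'$. In that case it contains a whole head of $T$, from which size at least $s_Tr_T$ was deleted. Layers that are not heavy have only lost items. Thus $P'\preceq P$ and $Q'\preceq Q$.

Finally, the replacement changes the total size of the layer by at most $cs_T/p\le d(T)/q^2$. These changes add up to at most $w/q^2$, which with (5.2) gives the result. □

## 6. Recursion.

Let $I$ have $m\ge1$ items. For $0\le x\le m$ put $y=m-x$, and divide $I$ into four parts:
$$\begin{aligned}I_1&=\{i:a_i\le x,\ b_i\le y\},& X&=\{i:a_i\le x,\ b_i>y\},\\ I_2&=\{i:a_i>x,\ b_i>y\},& \widetilde X&=\{i:a_i>x,\ b_i\le y\}.\end{aligned}$$
Both $I_1$ and $I_2$ have at most $\min(x,y)\le m/2$ items. Equip $X$ with the orders of increasing $a_i$ and decreasing $b_i$. Equip $\widetilde X$ with the orders of decreasing $a_i$ and increasing $b_i$.

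We define *regular* subsets recursively, renumbering the positions within each smaller set of items. The empty set is a regular subset of itself. For nonempty $I$, a set $S\subseteq I$ is regular if, for some $x$,

* $S\cap X\in\mathcal C(X)$ and $\widetilde X\setminus S\in\mathcal C(\widetilde X)$, and
* $S\cap I_1$ and $S\cap I_2$ are regular in $I_1$ and $I_2$.

PROPOSITION 6.1. *Assume* (5.1), *and put $\eta=2d(I)/q^2\le4$. For every $Y\subseteq I$ there is a regular set $S$ with*
$$A_S\le A_Y+\eta,\qquad B_S\ge B_Y-\eta,\qquad |d(S)-d(Y)|\le\eta.$$

*Proof.* We use induction on $m$. Put $P=Y\cap X$ and $Q=\widetilde X\setminus Y$. At $x=0$ the set $P$ is empty, and at $x=m$ the set $Q$ is empty. Raising $x$ by one moves each of the two dividing points past one item, so it changes $|P|-|Q|$ by at most two. We may therefore choose $x$ so that $|P|$ and $|Q|$ differ by at most one.

Apply Proposition 5.3, and replace the part of $Y$ in $X\cup\widetilde X$ by $P'\cup(\widetilde X\setminus Q')$. The total size changes by an amount $\Delta$ with $|\Delta|\le2d(X\cup\widetilde X)/q^2$.

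For $g\le x$, the value $A(g)$ does not rise, because $P'\preceq P$. For $g>x$, the chosen size among items with $a_i>g$ does not fall, because $Q'\preceq Q$. So the change in $A(g)$ is at most $\Delta$.

Likewise, for $h\le y$ the value $B(h)$ does not fall. For $h>y$ the chosen size among items with $b_i>h$ does not rise, so the change in $B(h)$ is at least $\Delta$.

Now apply the induction hypothesis to $Y\cap I_1$ and $Y\cap I_2$. The three modifications concern disjoint sets of items, and their errors add up to at most $\eta$. □

PROPOSITION 6.2. *Under* (5.1), *a regular solution of* TWO ORDERS *can be found, if one exists, in time $2^{O(q\ell^4)}$ times a polynomial in the length of the instance.*

*Proof.* Try every $x$, every pair of catalog members, and each of the $O(q^4)$ possible values of $d(S\cap I_1)$. These choices determine $d(S\cap I_2)$. The constraints with $g\le x$ or $h\le y$ now concern only $S\cap I_1$. The other constraints involve $I_1$ only through its prescribed total, so they concern only $S\cap I_2$. Solve the two resulting instances independently by recursion; an instance without items is checked directly.

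Each call makes $2^{O(q\ell^3)}$ further calls, and the depth is $O(\ell)$. □

## 7. The scheme.

It remains to bring an arbitrary ring into the form (5.1) without letting the number of guesses become a high power of $n$.

*Proof of Theorem* 3.1. Let $q$ be a sufficiently large integer, chosen at the end, and let $\ell=\lceil\log_2q\rceil$. We may assume some demand is nonzero. Scale the demands so that $\max_{e,f}D_{e,f}=q^2$.

Fix a link $e_*$. The *front* route of a demand is the one avoiding $e_*$, and the other is its *back* route. We identify a demand with its front route, an interval of links in the path obtained by deleting $e_*$. The intervals containing a link $e$ have total size $D_{e,e_*}$. Hence no demand exceeds $q^2$, and
$$q^2/2\le L^{\rm opt}\le q^2.$$

Below, to *guess* is to try every possibility. The algorithm returns the best routing found.

*Step 1: Small demands.* Call a demand *small* if it is less than 1. Take an optimal routing, and regard the loads due to its small demands as capacities for those demands alone. Lower the capacity of $e_*$ as far as the cut condition permits. Some cut $\{e_*,f\}$, possibly with $f=e_*$, is then met with equality. A split routing within the capacities still exists, and in it every small demand not crossing this cut goes entirely by the front. Guess $f$ and put these demands into the background.

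Let $\mathcal H$ be the family of remaining small demands. Their intervals all contain $f$, so their total size is at most $q^2$. Sort them by left end and divide them into at most $q^2$ consecutive batches of size at most 1, cutting demands into pieces where necessary. Move the left ends in each batch to the first of them. Do the same for the right ends. At most one batch moves across any link, so the demand crossing any cut changes by at most 2.

The result is described by a matrix with at most $q^2$ rows and columns, indexed by left and right ends. Round its entries by the Beck–Fiala theorem, using as sets the products of dyadic intervals of rows and columns. Each entry lies in $O(\ell^2)$ of these sets, and each rectangle is a disjoint union of $O(\ell^2)$ of them. The entries crossing a given cut form a bounded number of rectangles. We thus obtain a family $\mathcal H'$ of unit demands whose demand across every cut is within $O(\ell^4)$ of that of $\mathcal H$.

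By the cut condition and unsplitting, any split routing of either family yields an unsplit routing of the other, with each load higher by at most $O(\ell^4)$. So we may replace $\mathcal H$ by $\mathcal H'$ and convert back at the end, at a total cost of $O(\ell^4)$.

All unrouted demands now lie in $[1,q^2]$. For large $q$, every cut has demand at most $2q^2$. For the correct guess, the optimum $L$ of the new instance is at most $2q^2$ as well.

*Step 2: Reducing the number of demands.* We find $2^{O(\ell^2)}$ demands such that some optimal routing sends all the others by the front.

Define sets of links $\emptyset=\Lambda_0\subseteq\Lambda_1\subseteq\cdots$ as follows. An interval is *$j$-active* if it meets $\Lambda_j$, and *$j$-inactive* otherwise. The ends of the $j$-active intervals divide the path into *$j$-strips*. Let $\lambda_j(e)$ be $b_e$ plus the total size of the $j$-inactive intervals containing $e$. Obtain $\Lambda_{j+1}$ by adding, from each $j$-strip, its first link, its last link, and a link maximizing $\lambda_j$ on it. Note that a $(j+1)$-inactive interval lies inside a single $j$-strip.

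A link lies in at most $2q^2$ intervals, so $|\Lambda_{j+1}|\le13q^2(|\Lambda_j|+1)$. For $R=8\ell+6$, the number of $R$-active intervals is therefore $2^{O(\ell^2)}$.

Choose an optimal routing in which the set $F$ of demands sent by the back has as few members as possible. We claim that every member of $F$ is $R$-active.

First, $F$ does not contain three pairwise disjoint intervals of the same scale. Each of their sizes would be at most the sum of the other two, so moving all three to the front would raise no load. There are at most $2\ell+1$ scales, so $F$ contains at most $4\ell+2$ pairwise disjoint intervals.

Suppose now that $K\in F$ is $R$-inactive, and let $d$ be its size. Moving $K$ to the front must destroy optimality, so some link $e\in K$ has load greater than $L-d$. Let $J_j$ be the $j$-strip containing $e$; these strips are nested. For $j<R$, let $e_j$ be the maximizing link chosen from $J_j$. Then $e_j\notin K$.

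On $J_j$ the load equals $\lambda_j-2\mu_j$ plus a constant, where $\mu_j$ at a link is the total size of the $j$-inactive members of $F$ containing that link. If all such members containing $e_j$ also contained $e$, we would have $\mu_j(e)\ge\mu_j(e_j)+d$. The load of $e$ would then be at most $L-2d$, which is false. So some $j$-inactive $K_j\in F$ contains $e_j$ but not $e$.

This interval is $(j+1)$-active and misses $e$, so it is disjoint from $J_{j+1}$. For $j\ge1$ it lies inside $J_{j-1}$, being $j$-inactive. Consequently $K_1,K_3,\ldots,K_{8\ell+5}$ are $4\ell+3$ pairwise disjoint members of $F$. This contradiction proves the claim.

Send all $R$-inactive demands by the front and put them into the background.

*Step 3: Large demands.* The demands sent by the back all use $e_*$, so their total size is at most $2q^2$. At most $2q$ of them exceed $q$. Guess these, in $2^{O(q\ell^2)}$ ways, and put every demand exceeding $q$ into the background.

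*Step 4: One cut.* The unrouted demands now lie in $[1,q]$. Choose a cut $\{e,f\}$ maximizing $b_e+b_f+D_{e,f}$ in the present instance, and call the maximum $2M$. The capacities $M-b_{e'}$ on the links $e'$ satisfy the cut condition, so by unsplitting $L\le M+\frac32q$.

In any routing, the loads of $e$ and $f$ add up to $2M$ plus twice the size of the present demands that use both. An optimal routing therefore has at most $\frac32q$ such demands. Guess them, again in $2^{O(q\ell^2)}$ ways. This fixes the routes of all demands that do not cross the cut.

*Step 5: Two orders.* The remaining demands cross one cut and have total size at most $2q^2$. Round them down to multiples of $q^{-2}$, which changes any load by at most 2. Now (5.1) holds. By (4.1) and Proposition 6.1, some regular set has ringload within 12 of the optimum. Apply Proposition 6.2 for every integer bound on the ringload up to $3q^2$ and every possible total $W$. This finds a routing with ringload $L+O(1)$.

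Altogether the error is $O(\ell^4)$, and the time is $2^{O(q\ell^4)}|\mathcal I|^{O(1)}$. Take $q=\lceil C\varepsilon^{-1/2}\log^2(1/\varepsilon)\rceil$ with $C$ a large constant. The error is then at most $\varepsilon q^2/2\le\varepsilon L^{\rm opt}$, and the time is as stated. □

## 8. The exponent.

To prove Theorem 3.2 we must encode a formula of length $N$ in a ring whose load is only about $N^2$. The obstacle is that TWO ORDERS has many inequalities but only one equation. We perturb the sizes so that this equation forces a whole system of inequalities to be tight. Sums of reciprocals of small primes let us do so with very small integer perturbations.

*Proof of Theorem* 3.2. An instance of POSITIVE 1-IN-3 SAT is a collection of clauses, each listing three variables, with repetition allowed. One asks for an assignment making exactly one entry of each clause true. Let $N$ be the number of variables plus the number of clauses. By sparsification [6] and the usual reduction from 3-SAT [12], which has linear size, ETH excludes an algorithm with running time $2^{o(N)}$.

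*A graph on sets of primes.* Put $r=\lceil\log_2N\rceil$. Reserve the primes $2,3,5$ as *tags* for the three places in a clause. Give the variables distinct *codes*, each an $r$-subset of the next $2r$ primes. Give the clauses distinct codes in the same way, using $2r$ further primes.

For each occurrence of a variable $x$ in a clause $C$, with tag $\tau$, form a path whose vertices are sets of primes. Start at the code of $x$, add $\tau$, add the primes of the code of $C$ one at a time, delete those of the code of $x$ one at a time, and finally delete $\tau$. Let $G$ be the union of these paths.

The codes of clauses are the *clause vertices*; each has degree three. Every other vertex contains either a complete variable code, or a complete clause code and a tag. It therefore belongs to the paths of just one variable. The vertices belonging to a variable form a connected subgraph.

Give weight 30 to the edges at clause vertices. Give every other edge, as its weight, the prime that it adds or deletes. For a vertex $v$ put
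$$\varphi(v)=\sum_{\pi\in v}\frac1\pi.$$
These numbers are distinct, since the denominator of $\varphi(v)$ in lowest terms is the product of the primes in $v$.

*Rows and columns.* The *quota* of a clause vertex is 30. The quota of any other vertex is the total weight of its edges. For each edge $uv$ create two items $(u,v)$ and $(v,u)$, with the weight of the edge. For each vertex $v$ other than a clause vertex, create an item $(v,v)$ whose weight is the quota of $v$. Item $(u,v)$ lies in *row* $u$ and *column* $v$. Call a set of items *exact* if its weight in every row and every column equals the corresponding quota.

An exact set exists if and only if the formula is satisfiable. Indeed, at a vertex $v$ other than a clause vertex, an exact set contains either $(v,v)$ and nothing else from row and column $v$, or all their other items. Call these two states false and true. Adjacent vertices of this kind have the same state, so each variable has a state. The row of a clause vertex then says that exactly one of its three neighbors is true. Conversely, a satisfying assignment defines an exact set by the same rule.

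*The sizes.* Write $\omega_i$ for the weight of item $i$, and $\Omega$ for the total weight of all items. The graph has $O(Nr)$ edges and degrees $O(r)$, and the primes are $O(r\log r)$. Hence
$$\Omega=O(N\log^3N),\qquad \max_i\omega_i=O(\log^3N).$$
For $i=(u,v)$ put
$$c_i=\omega_i(\varphi(u)-\varphi(v)),\qquad d_i=3\Omega\,\omega_i+c_i.$$
By the choice of weights, $c_i$ is an integer and $|c_i|\le\omega_i$. So $|c(S)|\le\Omega$ for every set $S$.

List the vertices as $v_1,\ldots,v_\nu$ by increasing $\varphi$, and let $t_j$ be the sum of the first $j$ quotas. The first order lists the items row by row, and the second column by column. Require
$$A_S\le3\Omega t_j+\Omega\ \text{ after row }v_j,\qquad B_S\ge3\Omega t_j-\Omega\ \text{ after column }v_j,$$
and put $W=3\Omega t_\nu$.

For a set $S$, let $f_j$ be its weight in the first $j$ rows minus $t_j$, and let $f'_j$ be the same for columns. Since $f_\nu=f'_\nu$, summation by parts gives
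$$c(S)=\sum_{j<\nu}(f'_j-f_j)\bigl(\varphi(v_{j+1})-\varphi(v_j)\bigr).\tag{8.1}$$
An exact set thus has $c(S)=0$ and meets all the requirements.

Conversely, suppose $S$ meets them. The $f_j$ and $f'_j$ are integers, so the bounds force $f_j\le0\le f'_j$ for all $j$. In particular $f_\nu=f'_\nu=0$, and $d(S)=W$ gives $c(S)=0$. Every term of (8.1) is nonnegative and every difference of $\varphi$ is positive. Hence all $f_j$ and $f'_j$ vanish, and $S$ is exact.

*Conclusion.* We have $d(I)=O(\Omega^2)$. Proposition 4.1 gives a ring instance of length $N^{O(1)}$ with
$$T=O(N^2\log^6N),\qquad D=O(N\log^6N),$$
in which $L^{\rm opt}\le T$ exactly when the formula is satisfiable. Loads are integers, so an approximation scheme with $\varepsilon=1/(2T)$ decides this. Any of the running times in the theorem would be $2^{o(N)}$ on these instances. □

## 9. The largest demand as a parameter.

For Theorem 3.3 we use many items with few sizes. A number is stored in the position of a chosen item, and is handed on from one chosen item to the next.

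*Proof of Theorem* 3.3. UNARY BIN PACKING asks whether given positive integers fit into $k$ bins of capacity $H$, all numbers being written in unary. It is W[1]-hard with parameter $k$ [8]. Insert a zero after each given integer, and call the resulting list $z_1,\ldots,z_R$.

There are $K=kR$ *steps*. Step $t=(i-1)k+j$, where $1\le j\le k$, belongs to *round* $i$ and *lane* $j$. Put $w_t=k8^j$. Each of the two orders consists of $K$ successive *windows*, and each window consists of *slots* $0,\ldots,H$. For each step $t$, in round $i$, and each slot $u$, create the following items:

* a *fast outward* item of size $3w_t+1$, in slot $u$ of window $t$ in both orders;
* if $u+z_i\le H$, a *slow outward* item of size $3w_t$, in window $t$ of both orders, with slot $u$ in the first and slot $u+z_i$ in the second;
* if $t\le K-k$, two *return* items of sizes $w_t$ and $w_t+1$, in slot $u$ of window $t$ in the second order and slot $u$ of window $t+k$ in the first.

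Within a slot, return items precede outward items in the first order and follow them in the second.

Given $S$, say that an outward item is *used* if it is in $S$, and a return item is *used* if it is not. The *balance* of an initial segment is the size of its used outward items minus the size of its used return items. It differs from $A_S$ or $B_S$ by an amount independent of $S$.

Let $\alpha_t$ and $\beta_t$ be the balances that would occur after window $t$ in the two orders if each step $s$ used one outward item of size $3w_s$ and, for $s\le K-k$, one return item of size $w_s$. Put $\alpha_0=\beta_0=0$. Both sequences increase, and $\alpha_K=\beta_K$. We require that

1. in the first order, the balance is at most $\alpha_t+k-1$ throughout window $t$;
2. in the second order, it is at least $\beta_{t-1}$ throughout window $t$, and at least $\beta_t$ at its end;
3. the final balance is $\alpha_K$.

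This is an instance of TWO ORDERS with sizes at most $3k8^k+1$. By Proposition 4.1 it suffices to show that it is solvable exactly when a packing exists.

Suppose there is a packing. In a round with $z_i>0$, use a slow item in the lane of the bin containing $z_i$, and fast items in the other lanes. In the other rounds use only slow items. Outside the last round, use a return item of size $w_t+1$ after a fast item, and one of size $w_t$ after a slow item. Choose the slots in each lane to record the current content of its bin.

After window $t$ the second balance is then $\beta_t$. The first is $\alpha_t$ plus the number of fast items among the last $k$ steps, which is at most $k-1$ because of the inserted zeros. Within a window the return item comes first in the first order and last in the second. All three requirements follow.

Conversely, suppose $S$ is a solution. Let $x_t$ be the total size of the outward items used in step $t$, minus $3w_t$. For $1\le t\le K-k$, let $y_t$ be the total size of the return items used in step $t$, minus $w_t$. Let all other $x_t,y_t$ be zero, and let $X_t,Y_t$ be their partial sums. The requirements at the ends of windows give
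$$Y_t\le X_t\le Y_{t-k}+k-1\qquad(t\le K).\tag{9.1}$$
Hence $X_t-X_{t-k}$ and $Y_t-Y_{t-k}$ are at most $k-1$. Now
$$x_t=x_{t-k}+(X_t-X_{t-k})-(X_{t-1}-X_{t-1-k}),$$
and similarly for $y_t$. With (9.1) this yields
$$x_t\ge x_{t-k}+(Y_t-Y_{t-2k})-2k\qquad(t\le K),\tag{9.2}$$
$$y_t\ge y_{t-k}+(X_{t+k}-X_{t-k})-2k\qquad(t\le K-k).\tag{9.3}$$

We claim that all $x_t$ and $y_t$ are nonnegative. Assume this for the lanes above $j$. Put $w=k8^j$ and $\sigma=\sum_{1\le j'<j}k8^{j'}$, so that $w>6\sigma+2k$.

Always $y_s\ge-w_s$, so $Y_t-Y_{t-2k}\ge-2w-2\sigma$. For $t$ in lane $j$ with $x_{t-k}\ge0$, inequality (9.2) gives $x_t>-3w$. Some outward item is then used in step $t$, so in fact $x_t\ge0$. By induction on $t$, this holds throughout lane $j$.

It follows that $X_{t+k}-X_{t-k}\ge-6\sigma$. In the same way (9.3) now gives $y_t>-w$, and hence $y_t\ge0$, throughout lane $j$. The claim follows by downward induction on $j$.

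Thus $0\le x_t,y_t\le k-1$. Each step uses exactly one outward item and, outside the last round, exactly one return item. The $x_t$ of a round add up to at most $k-1$, so each round uses a slow item.

If the used outward item preceded the used return item in window $t$ of the first order, the balance would reach at least
$$\alpha_t+(X_t-Y_{t-k})+w_t>\alpha_t+k-1.$$
If the used return item preceded the used outward item in window $t$ of the second order, the balance would fall to at most
$$\beta_{t-1}+(X_{t-1}-Y_{t-1})-w_t\le\beta_{t-1}+k-1-w_t<\beta_{t-1}.$$
Neither is allowed. So, as we follow the used items of a lane, the slot never decreases, and it rises by $z_i$ at a slow item of round $i$. It never exceeds $H$. Assigning each $z_i$ to a lane that is slow in round $i$ gives a packing. □

## 10. Conclusions.

Assuming ETH, the least possible cost of relative error $\varepsilon$ in RING LOADING is a factor $2^{\varepsilon^{-1/2+o(1)}}$ in the running time. The two proofs locate the difficulty in the same place, among about $\varepsilon^{-1/2}$ demands of size about $\sqrt\varepsilon\,L^{\rm opt}$. The choices for larger demands are few enough to enumerate, while smaller demands can be cancelled against one another.

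We have made no attempt to economize on constants or logarithms, and on rings of the size considered in [13] the algorithm given there remains the practical choice. The correct power of $\log(1/\varepsilon)$ in Theorem 3.1 is left open.
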